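# Necessary and Sufficient LMI Conditions for EDMD-Based Observers on Compact Convex Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies observers built from a monomial dictionary and a model learned by generator extended dynamic mode decomposition (gEDMD). The plant is an autonomous $C^2$ system with a known polynomial output, on a compact convex region. The linear matrix inequality (LMI) of Ye and Tang certifies an exponential rate only when the plant itself decays at that rate. We remove this restriction by centering the sector bound at the current estimate and scheduling the observer matrix on the estimate and the output. The new LMI guarantees a prescribed rate $\alpha$, up to terms proportional to the model error and the measurement noise. It is feasible at some finite degree, for all sufficiently accurate models, if and only if the plant satisfies a detectability condition. On a forward-invariant region, this holds exactly when some noise-robust observer, of any structure, has a rate above $\alpha$. We also give a semidefinite program for observers with linear error dynamics and noise-free outputs. As the dictionary grows and the model error vanishes, its value tends to the least worst-case error of any observer if the matrix is scheduled on the output, and to that of stable linear time-invariant observers if the matrix is constant.

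## I. Introduction

Monitoring and output-feedback control of a nonlinear process require estimates of its unmeasured states. When the dynamics is known only through samples, the observer has to be designed from data. The *Koopman operator* is attractive for this purpose, because it acts linearly on functions of the state and its generator can be estimated by regression on a dictionary (gEDMD) [2].

Luenberger observers on a Koopman lifting go back to Surana and Banaszuk [3]. Mohet et al. [4] assign arbitrary rates to an infinite-dimensional observer for holomorphic systems, under stability and non-resonance assumptions. Ye and Tang [1] bound the gEDMD mismatch by a sector centered at the origin. Their main design result [1, Thm. 3] is a sufficient LMI for exponential convergence on stable plants, and for other plants they bound an $L^2$-gain [1, Thm. 4]. Pouladi [5] proves input-to-state stability with respect to the lifting residual, with exponential convergence when that residual vanishes. Tang [6] synthesizes a constant gain on a reproducing kernel Hilbert space and does not guarantee an exponential rate.

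However, the LMI of [1, Thm. 3] contains a Lyapunov inequality for the plant, so the estimate $\hat x\equiv0$ already attains the rate it certifies. Other approaches have complementary limitations. Kazantzis–Kravaris/Luenberger (KKL) observers [7], [8], [10] reach any rate under observability assumptions [9], but require solving a partial differential equation and inverting its solution. Circle-criterion and contraction designs [11]–[13] are convex, but give sufficient conditions. We are not aware of a published finite convex synthesis that succeeds for every smooth plant admitting a robust exponential observer.

For $C^2$ plants with polynomial outputs on a compact convex region, this work establishes the following.

- We give an LMI for a prescribed exponential rate that needs no stability of the plant (Theorem 1). The lack of invariance of the dictionary causes no bias. At large enough degree, and for accurate enough models, the LMI is feasible *if and only if* the plant is detectable at that rate. On a forward-invariant region, the supremum of the certified rates therefore equals that of all robust observers (Theorem 2).
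- For observers with *linear* error dynamics and noise-free outputs, we determine the limiting accuracy exactly, with no stability or observability assumption. Scheduling on the output attains the optimum over all observers, while a constant matrix attains the linear time-invariant optimum (Theorem 3). For $C^\infty$ plants that are observable and infinitesimally observable, the scheduled error is bounded by any inverse power of the degree plus a multiple of the model error (Theorem 4).

The proofs borrow several ideas. The filtered outputs of §II-B are KKL transforms [7], [8]. Using their products as a state-affine system comes from fading-memory approximation [16], [17]. Contraction of the unobservable directions is a known necessary condition for exponential observers [14], [15]. Searching linearly over a Lyapunov matrix and the observer dynamics follows [11].

The model and the approximation results are in §II, the observer synthesis is in §III, and examples and conclusions are in §IV and §V.

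## II. Data-Driven Modeling and Sectorial Approximation

Consider
$$\dot x=f(x),\qquad y=h(x),\qquad x\in\mathcal X\subset\mathbb R^n,\quad y\in\mathbb R^m. \tag{1}$$

**Assumption 1.** The set $\mathcal X$ is compact and convex, has nonempty interior, and contains $0$. The field $f$ is $C^2$ on $\mathbb R^n$, the map $h$ is a known polynomial, and $f(0)=0$, $h(0)=0$.

This assumption is in force throughout. We do not require $\mathcal X$ to be invariant: all error bounds hold for as long as the state stays in $\mathcal X$. After modifying $f$ away from $\mathcal X$, we may suppose that it has compact support. Its flow is $\mathcal S^t$, and the Koopman generator is $\mathcal Lg=\mathrm Dg\,f$.

The dictionary $\phi:\mathbb R^n\to\mathbb R^N$ lists the monomials of degrees $1,\dots,d$, and $E\phi(x)=x$. We fix a box $\mathcal Y\supset h(\mathcal X)$ and write $\operatorname{He}Q=Q+Q^\top$ and $\|e\|_P^2=e^\top Pe$. Function norms are taken on $\mathcal X$ unless indicated otherwise, and $c,C$ denote generic constants.

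### A. Error of the gEDMD Model

Given samples $(x_i,f(x_i))_{i=1}^M$, let $\hat f$ be the least-squares fit of $f$ by the $N_p$ monomials of degrees $1,\dots,p$. Its coefficients are the first $n$ rows of the gEDMD matrix of that dictionary. The degrees $p$ and $d$ may differ.

We use the following Jackson theorem [18].

**(J)** If $g\in C^\ell$ is supported in a fixed ball and $p\ge\ell$, there is a polynomial $q$ of degree at most $p$ with $\|g-q\|_{C^j}\le Cp^{j-\ell}\|g\|_{C^\ell}$ on that ball for $0\le j\le\ell$.

If $g(0)=0$, subtracting a constant gives $q(0)=0$. The next lemma is the standard argument of [19].

**Lemma 1.** Let $f\in C^\ell$, $p\ge\ell$, and let the $x_i$ be independent and uniform on $\mathcal X$, with $M\ge Cp^{2n}\log(N_p/\delta)$. With probability at least $1-\delta$,
$$\|f-\hat f\|_{C^1}\le Cp^{n+2-\ell}.$$
On the same event, $\hat f=f$ on $\mathcal X$ if $f$ is a polynomial of degree at most $p$ there.

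*Proof.* Markov's inequality on a convex body [20] states that $\|\mathrm Dq\|_{C^0}\le Cp^2\|q\|_{C^0}$ for $\deg q\le p$. Thus $|q|$ exceeds half its maximum on a subset of volume at least $cp^{-2n}$, and $\|q\|_{C^0}\le Cp^n\|q\|_{L^2}$. An orthonormal basis of the dictionary span therefore has squared Euclidean length at most $K=Cp^{2n}$ at every point.

By the matrix Chernoff bound [21], its empirical Gram matrix is $\succeq I/2$ except with probability $N_pe^{-M/(8K)}$. Take $q$ from (J). Since $\hat f-q$ is the empirical orthogonal projection of $f-q$, we get $\|\hat f-q\|_{L^2}\le\sqrt2\|f-q\|_{C^0}$. The two polynomial inequalities finish the proof. In the polynomial case, take $q=f$. ∎

### B. Detectability and Exact State-Affine Liftings

Let
$$\Omega=\{x:\ \mathcal S^{-t}x\in\mathcal X\text{ for all }t\ge0\}.$$
Write $x\sim x'$ if $x=x'$, or if both points lie in $\Omega$ and $h(\mathcal S^{-t}x)=h(\mathcal S^{-t}x')$ for all $t\ge0$. The unobservable directions at $x\in\Omega$ are
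$$U_x=\{v:\ \mathrm D(h\circ\mathcal S^{-t})(x)v=0\text{ for all }t\ge0\}.$$
For $x\in\mathcal X\setminus\Omega$, set $U_x=\{0\}$.

**Definition 1.** System (1) is *$\alpha$-detectable* if:

- (D1) $x\sim x'$ implies $x=x'$;
- (D2) there are $\beta>\alpha$ and $c$ such that $|v|\le ce^{-\beta t}|\mathrm D\mathcal S^{-t}(x)v|$ for all $x\in\Omega$, $v\in U_x$ and $t\ge0$.

To handle backward orbits that leave $\mathcal X$, we add fictitious outputs that vanish on $\mathcal X$. Take a smooth $\chi\ge0$ whose zero set is $\mathcal X$, and put
$$H(x)=\big(h(x),\,\chi(x),\,\chi(x)x\big),\qquad \tau_\lambda(x)=\int_0^\infty e^{-\lambda t}H(\mathcal S^{-t}x)\,dt,\quad\lambda\ge\lambda_0 .$$
Derivatives of the flow grow at most exponentially. Hence $\tau_\lambda\in C^2$ if $\lambda_0$ is large, and we may take $\lambda_0$ as large as we wish. Also, $\tau_\lambda(0)=0$ and
$$\mathcal L\tau_\lambda=-\lambda\tau_\lambda+H. \tag{2}$$

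Let $\mathcal A$ be the algebra of polynomials without constant term in the components of the $\tau_\lambda$. Let $\mathcal A_0$ be the subalgebra generated by the fictitious components. Let $\mathcal A_{\rm lin}$ be the sum of $\mathcal A_0$ and the linear span of the remaining components.

**Lemma 2.** Let $x,x'\in\mathcal X$.

1. $\tau_\lambda(x)=\tau_\lambda(x')$ for all $\lambda\ge\lambda_0$ if and only if $x\sim x'$.
2. $\bigcap_{\lambda\ge\lambda_0}\ker\mathrm D\tau_\lambda(x)=U_x$.
3. The uniform closure of $\mathcal A_0$ consists of the continuous functions on $\mathcal X$ that vanish on $\Omega$.

*Proof.* By uniqueness of the Laplace transform, the values $\tau_\lambda(x)$ determine $t\mapsto H(\mathcal S^{-t}x)$, and the same holds for the differentials. The map $x\mapsto(\chi,\chi x)$ vanishes on $\mathcal X$ together with its differential. Outside $\mathcal X$, it is a nonvanishing injective immersion. This gives the first two claims.

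It also shows that $\mathcal A_0$ vanishes on $\Omega$, separates the points of $\mathcal X\setminus\Omega$, and has no common zero there. The Stone–Weierstrass theorem gives the third claim. ∎

**Lemma 3.** Given finitely many elements of $\mathcal A$, there is a vector $\Psi$ of elements of $\mathcal A$ whose linear span contains them, such that on $\mathcal X$
$$\mathcal L\Psi=\tilde F(h)\Psi+\tilde Lh. \tag{3}$$
Here $\tilde L$ is constant, $\tilde F(y)$ is affine in $y$, and $\operatorname{He}\tilde F(y)\preceq-\lambda_0I$ on $\mathcal Y$. For elements of $\mathcal A_{\rm lin}$, the matrix $\tilde F$ can be taken constant.

*Proof.* The elements are polynomials of some degree $k$ in finitely many components of the $\tau_\lambda$. List all monomials of degrees $1,\dots,k$ in these components, multiplying those of degree $j$ by $\varepsilon^j$.

On $\mathcal X$ we have $H=(h,0,0)$. By (2), the derivative of a monomial is the monomial times a number $\le-\lambda_0$, plus output components times monomials of one degree less. So (3) holds, with $\tilde F(y)$ equal to a diagonal matrix $\preceq-\lambda_0I$ plus $\varepsilon$ times a fixed linear function of $y$. Take $\varepsilon$ small.

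For $\mathcal A_{\rm lin}$, only the components themselves and monomials in the fictitious components are needed. Then $\tilde F$ is diagonal and constant. ∎

### C. Sector Bounds Centered at an Arbitrary State

On the compact set
$$\mathcal T=\{(\bar x,s,v):\ \bar x\in\mathcal X,\ s\ge0,\ |v|=1,\ \bar x+sv\in\mathcal X\},$$
define the divided difference of $g\in C^1$ by
$$[g](\bar x,s,v)=\int_0^1\mathrm Dg(\bar x+usv)\,v\,du .$$
It is continuous, and $s[g]=g(\bar x+sv)-g(\bar x)$. A bound on $[g]$ is thus a sector bound centered at $\bar x$.

**Lemma 4.** Assume (D1). Let $\bar x\in\mathcal X$ and $g\in C^1(\mathbb R^n,\mathbb R^k)$, with $\mathrm Dg(\bar x)U_{\bar x}=\{0\}$. For each $\varepsilon>0$ there is $a\in\mathcal A^k$ such that $|[g-a](x',s,v)|<\varepsilon$ for all $(x',s,v)\in\mathcal T$ with $x'$ in a neighborhood of $\bar x$.

*Proof.* It suffices to treat $k=1$. By Lemma 2, $\mathrm Dg(\bar x)$ is a linear combination of differentials of components of the $\tau_\lambda$. Subtracting that combination and a constant, we may assume $g(\bar x)=0$ and $\mathrm Dg(\bar x)=0$.

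Choose $\rho>0$ with $|g(x)|\le\frac\varepsilon4|x-\bar x|$ for $|x-\bar x|\le\rho$. Choose a continuous $\zeta$ with values in $[0,1]$, equal to $0$ for $|x-\bar x|\le\rho/2$ and to $1$ for $|x-\bar x|\ge\rho$. By (D1), Lemma 2 and compactness, some finite sum
$$b(x)=\sum_j|\tau_{\lambda_j}(x)-\tau_{\lambda_j}(\bar x)|^2$$
is positive at all $x\in\mathcal X$ with $|x-\bar x|\ge\rho/2$. Also, $b(x)\le C|x-\bar x|$ on $\mathcal X$.

The function $\zeta g/b$, taken as zero where $\zeta=0$, is continuous. By Stone–Weierstrass, there is $q\in\mathbb R+\mathcal A$ with $\|\zeta g/b-q\|_{C^0}\le\varepsilon/(4C)$. Then
$$|g-bq|\le|(1-\zeta)g|+b\,|\zeta g/b-q|\le\tfrac\varepsilon2|x-\bar x|,\qquad \mathrm D(g-bq)(\bar x)=0 .$$
Let $a\in\mathcal A$ differ from $bq$ by a constant. We have shown that $|[g-a]|\le\varepsilon/2$ at the points of $\mathcal T$ with center $\bar x$. The subset of $\mathcal T$ where $|[g-a]|\ge\varepsilon$ is compact, so its centers avoid a neighborhood of $\bar x$. ∎

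## III. Koopman-Based Observer Design

### A. Form of the Observer

The design variables are $P\succ0$ in $\mathbb R^{N\times N}$, a matrix $\Gamma\in\mathbb R^{N\times m}$, and
$$G(\bar x,y)=G_0(\bar x)+\sum_{i=1}^my_iG_i ,$$
where $G_0$ is a matrix polynomial. For a $C^1$ model $\hat f$, define the remainder
$$R(x;\bar x)=P\,\mathrm D\phi(x)\hat f(x)-G(\bar x,h(x))\phi(x)-\Gamma h(x), \tag{4}$$
which is linear in the design variables. With $\Pi$ the Euclidean projection onto $\mathcal X$, the observer is
$$P\dot{\hat z}=G(\hat x,y)\hat z+\Gamma y+R(\hat x;\hat x),\qquad\hat x=\Pi(E\hat z). \tag{5}$$
Its right-hand side is locally Lipschitz in $\hat z$ with linear growth, so solutions exist globally. The measurement is $y=h(x)+\nu$, clipped so that $y\in\mathcal Y$.

For comparison, let $A$ be the gEDMD matrix and suppose $h=C\phi$. The choice $G\equiv P(A-LC)$, $\Gamma=PL$ makes $P^{-1}R$ the estimated gEDMD remainder. Dropping that term from (5) gives the observer of [1].

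Our conditions are strict matrix inequalities depending on a parameter in a compact set. For polynomial $\hat f$, the classical Bernstein enclosure [22] makes them finite without loss.

**Lemma 5.** Let $\mathcal M(\theta)$ be a symmetric matrix polynomial of fixed degree, affine in the design variables, and let $K$ be compact. Consider the finitely many LMIs requiring negative definiteness of its tensor-product Bernstein coefficients on each cube of a grid of width $\eta$ that meets $K$. These LMIs imply $\mathcal M\prec0$ on $K$. Conversely, a design with $\mathcal M\prec0$ on $K$ satisfies them for all small $\eta$.

*Proof.* On a cube, $\mathcal M(\theta)$ is a convex combination of its coefficients. The coefficient functionals reproduce constants and are bounded independently of the cube. Hence each coefficient is within $O(\eta)$ of a value of $\mathcal M$ on $K$. ∎

### B. Observer Synthesis: Prescribed Exponential Rate

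Let $\Delta(\bar x,s,v)=[R(\cdot\,;\bar x)](\bar x,s,v)$. The synthesis condition, with a scalar multiplier $\mu>0$, is
$$\begin{bmatrix}\operatorname{He}G(\bar x,y)+2\alpha P&\Delta+\mu E^\top v\\ (\Delta+\mu E^\top v)^\top&-2\mu\end{bmatrix}\prec0 \tag{6}$$
for all $(\bar x,s,v)\in\mathcal T$ and all vertices $y$ of $\mathcal Y$. It then holds for every $y\in\mathcal Y$. By compactness, it also holds with a slightly larger $\alpha$.

**Theorem 1.** Suppose that (6) holds, and let $\hat z(0)=\phi(\hat x_0)$ with $\hat x_0\in\mathcal X$. As long as the state stays in $\mathcal X$,
$$|x(t)-\hat x(t)|\le ce^{-\alpha t}|x(0)-\hat x_0|+c\int_0^te^{-\alpha(t-u)}\Big(|(f-\hat f)(x(u))|+|\nu(u)|\Big)du, \tag{7}$$
where $c$ depends only on $\mathcal X$, $d$, $P$, $\Gamma$ and $G_1,\dots,G_m$.

*Proof.* Put $e=\phi(x)-\hat z$ and write $x-\hat x=sv$ with $s\ge0$ and $|v|=1$. By (4) and (5),
$$P\dot e=G(\hat x,y)e+s\,\Delta(\hat x,s,v)+P\xi,$$
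$$P\xi=P\,\mathrm D\phi(x)(f-\hat f)(x)-\Gamma\nu-\sum_i\nu_iG_i\phi(x).$$
The projection inequality $(x-\hat x)^\top(E\hat z-\hat x)\le0$ reads
$$s\,v^\top Ee-s^2\ge0 .$$
In particular, $|x-\hat x|\le|Ee|$. Evaluating (6) on the vector $(e,s)$ gives
$$\frac{d}{dt}\|e\|_P^2\le-2\alpha\|e\|_P^2-2\mu\,(s\,v^\top Ee-s^2)+2\|e\|_P\|\xi\|_P .$$
Drop the middle term and apply the comparison lemma. Since $\phi$ is Lipschitz on $\mathcal X$, (7) follows. ∎

The main result is the converse.

**Theorem 2.** For each $\alpha>0$, the following are equivalent.

- (a) There are a degree $d$, a number $\varepsilon_0>0$ and a design $(P,G,\Gamma,\mu)$ satisfying (6) for every $\hat f$ with $\|f-\hat f\|_{C^1}\le\varepsilon_0$.
- (b) System (1) is $\alpha$-detectable.

Under (b), statement (a) holds for every sufficiently large $d$. If $\mathcal X$ is forward invariant, both statements are also equivalent to:

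- (c) For some $\beta>\alpha$ and $c$, some causal map $(\hat x_0,y(\cdot))\mapsto\hat x(\cdot)$, of any structure, satisfies
$$|x(t)-\hat x(t)|\le ce^{-\beta t}|x(0)-\hat x_0|+c\sup_{[0,t]}|y-h(x)|$$
for all $x(0),\hat x_0\in\mathcal X$ and all $\mathcal Y$-valued measurements.

*Proof.* **(b) implies (a).** With $\beta$ from (D2), fix $\alpha'\in(\alpha,\beta)$. Put $\theta=(\alpha'-\alpha)/2$ and take $\lambda_0\ge2\alpha'$.

*Step 1: coordinates that contract the unobservable directions.* Write $v(t)=\mathrm D\mathcal S^t(x)v$ and set
$$V(x,v)=\int_0^Te^{-2\alpha't}|v(-t)|^2dt .$$
Along $(\mathcal S^tx,v(t))$, its derivative at $t=0$ is
$$-2\alpha'V+|v|^2-e^{-2\alpha'T}|v(-T)|^2 .$$
For large $T$, (D2) makes this at most $-2\alpha'V-|v|^2$ whenever $v\in U_x$.

The Riemann sum for $V$ with nodes $t_j=jT/J$, $0\le j<J$, equals $(T/J)|\mathrm D\psi(x)v|^2$, where
$$\psi(x)=\big(e^{-\alpha't_j}\mathcal S^{-t_j}x\big)_{0\le j<J}.$$
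The sums and their derivatives along the flow converge uniformly for $x\in\mathcal X$ and $|v|=1$. Hence, for large $J$,
$$\langle\mathrm D\psi(x)v,\ \mathrm D(\mathcal L\psi)(x)v\rangle\le-\alpha'|\mathrm D\psi(x)v|^2,\qquad v\in U_x. \tag{8}$$
The map $\psi$ is $C^2$, vanishes at $0$, and has $x$ as its first block.

*Step 2: local linear models.* Fix $\bar x\in\mathcal X$ and let $Z=\mathrm D\psi(\bar x)U_{\bar x}$. Since $\mathrm D\psi(\bar x)$ is injective, the rule $\mathrm D\psi(\bar x)v\mapsto\mathrm D(\mathcal L\psi)(\bar x)v$ defines a linear map on $Z$. Let $B_1$ and $B_2$ be its components in $Z$ and $Z^\perp$. On $Z\oplus Z^\perp$, define
$$Q=\begin{bmatrix}B_1&-B_2^\top\\B_2&-\alpha'I\end{bmatrix}.$$
By (8), $\operatorname{He}Q\preceq-2\alpha'I$. The differential of $\mathcal L\psi-Q\psi$ at $\bar x$ vanishes on $U_{\bar x}$. Lemma 4 provides a vector $a$ of elements of $\mathcal A$ with
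$$|[\mathcal L\psi-Q\psi-a]|<\theta/4$$
for all centers near $\bar x$.

*Step 3: patching.* Cover $\mathcal X$ by finitely many of these neighborhoods. Let $(Q_j,a_j)$ be their data and $\omega_j$ a subordinate continuous partition of unity. By Lemma 3, $a_j=W_j\Psi$ for a single $\Psi$ satisfying (3). Multiplying $\Psi$ and $\tilde L$ by a large constant, we may assume $\|W_j\|\le\theta$. Set
$$\Phi=\begin{bmatrix}\psi\\\Psi\end{bmatrix},\qquad \mathsf F(\bar x,y)=\begin{bmatrix}\sum_j\omega_j(\bar x)Q_j&\sum_j\omega_j(\bar x)W_j\\0&\tilde F(y)\end{bmatrix},\qquad\mathsf L=\begin{bmatrix}0\\\tilde L\end{bmatrix},$$
$$\sigma(x;\bar x)=\mathrm D\Phi(x)\hat f(x)-\mathsf F(\bar x,h(x))\Phi(x)-\mathsf Lh(x).$$

Take $\hat f=f$ first. The lower block of $\sigma$ vanishes on $\mathcal X$. So does its differential in $x$, because $\mathcal X$ is the closure of its interior. The upper block is $\sum_j\omega_j(\bar x)(\mathcal L\psi-Q_j\psi-a_j)(x)$. Moreover, $\operatorname{He}\mathsf F\preceq(\theta-2\alpha')I$. Therefore
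$$\operatorname{He}\mathsf F\prec-2(\alpha+\theta)I\ \text{ on }\mathcal X\times\mathcal Y,\qquad|[\sigma(\cdot\,;\bar x)](\bar x,s,v)|<\theta/2\ \text{ on }\mathcal T. \tag{9}$$

*Step 4: passage to the dictionary.* The strict inequalities (9) survive small changes of the $\omega_j$ in $C^0$, of $\Phi$ in $C^2$, and of $\hat f$ in $C^1$. Replace the $\omega_j$ by polynomials. Replace $\Phi$ by a polynomial map that vanishes at $0$ and still has first block $x$. Then (9) holds for all $\hat f$ in some $C^1$ ball around $f$.

For any $d\ge\deg\Phi$, append a block $\delta\phi$ to $\Phi$, the diagonal block $-\alpha'I$ to $\mathsf F$, and zero rows to $\mathsf L$. This appends $\delta(\mathrm D\phi\,\hat f+\alpha'\phi)$ to $\sigma$. For small $\delta>0$, (9) persists on a smaller ball of models.

Now $\Phi=\Sigma\phi$, where $\Sigma$ has full column rank and $|Ee|\le|\Sigma e|$. Choose
$$P=\Sigma^\top\Sigma,\qquad G=\Sigma^\top\mathsf F\Sigma,\qquad\Gamma=\Sigma^\top\mathsf L,\qquad\mu=\theta .$$
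Then $R=\Sigma^\top\sigma$. By (9), the quadratic form of (6) at a vector $(e,r)\in\mathbb R^N\times\mathbb R$ is at most
$$\theta\big(-2|\Sigma e|^2+3|\Sigma e|\,|r|-2r^2\big),$$
which is negative definite. This proves (a).

**(a) implies (b).** Take $\hat f=f$ and $\beta>\alpha$ for which (6) still holds. Let $x\sim x'$ in $\Omega$. On $[-t,0]$, the lifted trajectory of $x'$ solves (5) with the output of $x$ as measurement. Theorem 1 gives $|x-x'|\le ce^{-\beta t}\operatorname{diam}\mathcal X$ for every $t$, which proves (D1).

Next let $x\in\Omega$ and $0\ne v\in U_x$. For $t\le0$, put $x(t)=\mathcal S^tx$ and $e(t)=\mathrm D\phi(x(t))v(t)$. Differentiate (4) in $x$ along $v(t)$, and then set $\bar x=x(t)$. Since $\mathrm Dh(x(t))v(t)=0$, we obtain
$$P\dot e=G\big(x(t),h(x(t))\big)e+|v(t)|\,\Delta\big(x(t),0,v(t)/|v(t)|\big).$$
Evaluate (6) on $(e,|v(t)|)$. The terms containing $\mu$ cancel because $Ee=v(t)$. Hence $\|e\|_P$ decays at rate $\beta$. As $\|e(t)\|_P$ and $|v(t)|$ are uniformly comparable, (D2) follows.

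**Equivalence with (c).** Theorem 1, with $\hat f=f$ and a slightly larger rate, shows that (a) implies (c).

Assume (c), and let $x,x'\in\mathcal X$. Give the observer the initial guess $x'$ and the output of $x'$. Its bound for the trajectory of $x'$ forces $\hat x(t)=\mathcal S^tx'$. Its bound for the trajectory of $x$ then gives
$$|\mathcal S^tx-\mathcal S^tx'|\le ce^{-\beta t}|x-x'|+c\sup_{0\le u\le t}|h(\mathcal S^ux)-h(\mathcal S^ux')| .$$
Applying this from time $-t$ yields (D1). Letting $x'\to x$ at interior points, and extending by continuity to all of $\mathcal X$, gives
$$|\mathrm D\mathcal S^t(x)v|\le ce^{-\beta t}|v|+c\sup_{0\le u\le t}|\mathrm D(h\circ\mathcal S^u)(x)v| .$$
Applying this from time $-t$ yields (D2). ∎

**Corollary 1.** Let (1) be $\alpha$-detectable and $f\in C^\ell$ with $\ell>n+2$. There is a design, independent of $p$ and of the data, with the following property. For all large $p$, with data as in Lemma 1, it satisfies (6) for the gEDMD model with probability at least $1-\delta$. On that event, for $\nu=0$,
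$$|x(t)-\hat x(t)|\le ce^{-\alpha t}|x(0)-\hat x_0|+c\,p^{n+2-\ell}\int_0^te^{-\alpha(t-u)}|x(u)|\,du .$$
If $f$ is a polynomial of degree at most $p$ on $\mathcal X$, the second term is absent.

*Proof.* Combine Lemma 1 with Theorems 1 and 2. Both $f$ and $\hat f$ vanish at $0$, so $|f(x)-\hat f(x)|\le C\|f-\hat f\|_{C^1}|x|$ on the convex set $\mathcal X$. ∎

**Remark 1.** A term linear in the model error is unavoidable. On $[-1,1]^2$, take $y=x_1$, $\hat f=(x_2,0)$ and $f=(x_2\pm c_rx_1,0)$ with $c_r\le1$. Both plants satisfy $|f-\hat f|\le c_r|x|$, and their equilibria $(1,\mp c_r)$ produce the same output. An observer that knows only $\hat f$ and $c_r$ errs by at least $c_r$ on one of them.

The procedure is summarized below. By Theorem 2 and Lemma 5, it terminates whenever the plant is $\alpha$-detectable and $\hat f$ is accurate enough in $C^1$.

> **Algorithm 1.** *Input:* data, regression degree $p$, rate $\alpha$.
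> 1. Compute $\hat f$ by gEDMD.
> 2. For $k=1,2,\dots$, loop over $d\le k$ and $\deg G_0\le k$. Test $P\succ0$ and the Bernstein form of (6) on a grid of width $2^{-k}$.
> 3. At the first feasible design, return the observer (5).

### C. Observer Synthesis: Linear Error Dynamics

A motivation for Koopman lifting is to keep the observer linear in its state. We therefore ask what is achievable when $G_0$ is constant and the remainder is not fed back:
$$P\dot{\hat z}=G(y)\hat z+\Gamma y,\qquad\hat x=a+W\hat z. \tag{10}$$
In this subsection $\nu=0$, and every component of $f-\hat f$ is bounded by $\bar c$ on $\mathcal X$. Put $R_w(x)=R(x)+P\,\mathrm D\phi(x)w$. We minimize $\gamma_0+\gamma_1$ over $(P,G,\Gamma,W,a,\gamma_0,\gamma_1)$ subject to
$$\begin{gathered}\operatorname{He}G(y)+2\alpha P\preceq0,\qquad|x-a-W\phi(x)|<\gamma_0,\\ \begin{bmatrix}\alpha^2\gamma_1&R_w(x)^\top\\R_w(x)&P\end{bmatrix}\succ0,\qquad\begin{bmatrix}\gamma_1I&W\\W^\top&P\end{bmatrix}\succeq0,\end{gathered} \tag{11}$$
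for all vertices $y$ of $\mathcal Y$, all $x\in\mathcal X$, and all $w\in\{\pm\bar c\}^n$. For polynomial $\hat f$, Lemma 5 reduces (11) to finite semidefinite programs.

There are two natural benchmarks:
$$\gamma_*=\sup_{x\in\Omega}\ \inf_{a\in\mathbb R^n}\ \sup_{x'\sim x}|x'-a|,$$
$$\gamma_{\rm lin}=\inf_{a\in\mathbb R^n,\ K\in L^1}\ \sup_{x\in\Omega}\Big|x-a-\int_0^\infty K(u)h(\mathcal S^{-u}x)\,du\Big| .$$
Consider the trajectories starting at $\mathcal S^{-t}x$ with $x\in\Omega$. Equivalent endpoints produce the same output on $[0,t]$. Hence *every* observer with a fixed initialization has worst-case error at least $\gamma_*$ at every time, even if it knows $f$. The same trajectories show that an observer of the form $\hat x=a+K*y+o(1)$, with $K\in L^1$, has asymptotic worst-case error at least $\gamma_{\rm lin}$. This class includes the observer of [1] whenever $A-LC$ is Hurwitz.

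**Theorem 3.** Fix any $\alpha>0$.

- (a) Every feasible point of (11) gives, with $e=\phi(x)-\hat z$,
$$|x(t)-\hat x(t)|\le\gamma_0+\gamma_1+\sqrt{\gamma_1}\,e^{-\alpha t}\|e(0)\|_P .$$
Consequently $\gamma_0+\gamma_1\ge\gamma_*$, and $\gamma_0+\gamma_1\ge\gamma_{\rm lin}$ if $G$ is constant.
- (b) For each $\varepsilon>0$ there are $d_0$ and $c_0>0$ such that, whenever $d\ge d_0$ and $\bar c\le c_0$, (11) has a feasible point with $\gamma_0+\gamma_1\le\gamma_*+\varepsilon$. It also has one with constant $G$ and $\gamma_0+\gamma_1\le\gamma_{\rm lin}+\varepsilon$.

The proof uses a construction similar to Step 4 above.

**Lemma 6.** Let $\Phi=\Sigma\phi$, let $\tilde F$ be affine with $\operatorname{He}\tilde F\preceq-2\alpha I$ on $\mathcal Y$, and suppose that
$$|x-a-\tilde W\Phi|\le b_0,\qquad|\mathrm D\Phi\,(\hat f+w)-\tilde F(h)\Phi-\tilde Lh|\le b_1,\qquad\|\tilde W\|\le b_2$$
for $x\in\mathcal X$ and $w\in\{\pm\bar c\}^n$. Then the infimum of (11) is at most $b_0+b_1b_2/\alpha$. If $\tilde F$ is constant, $G$ can be taken constant.

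*Proof.* Append a small block $\delta\phi$ to $\Phi$, the block $-\alpha I$ to $\tilde F$, and zeros to $\tilde L$ and $\tilde W$. After an arbitrarily small increase of the $b_i$, the three bounds are strict and $\Sigma$ has full column rank. With $\kappa=\alpha b_2/b_1$, set
$$P=\kappa\Sigma^\top\Sigma,\qquad G=\kappa\Sigma^\top\tilde F\Sigma,\qquad\Gamma=\kappa\Sigma^\top\tilde L,\qquad W=\tilde W\Sigma .$$
Since $\Sigma(\Sigma^\top\Sigma)^{-1}\Sigma^\top\preceq I$, we have $R_w^\top P^{-1}R_w<\kappa b_1^2$ and $WP^{-1}W^\top\preceq(b_2^2/\kappa)I$. Thus (11) holds with $\gamma_0=b_0$ and $\gamma_1=b_1b_2/\alpha$. ∎

*Proof of Theorem 3.* (a) The error satisfies $P\dot e=G(y)e+R_w(x)$ with $w=(f-\hat f)(x)$. By convexity in $w$ and a Schur complement, $R_w^\top P^{-1}R_w\le\alpha^2\gamma_1$. Hence
$$\|e(t)\|_P\le e^{-\alpha t}\|e(0)\|_P+\sqrt{\gamma_1}.$$
Also, $|x-\hat x|\le\gamma_0+|We|\le\gamma_0+\sqrt{\gamma_1}\|e\|_P$, which proves the estimate. The lower bounds follow by taking $\hat z(0)=0$ and $t\to\infty$. If $G$ is constant, then $P^{-1}G$ is Hurwitz, so the impulse response of (10) is integrable.

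(b) We first find $a\in\mathbb R^n$ and $g\in\mathcal A^n$ with $|x-a-g(x)|<\gamma_*+\varepsilon/2$ on $\mathcal X$. The argument is that of Machado's distance formula [23].

By Lemma 2, the quotient $\mathcal X/\!\sim$ is compact Hausdorff, and $\mathbb R+\mathcal A$ is dense in its continuous functions. Each class lies in an open ball of radius $\gamma_*+\varepsilon/4$. The set of classes contained in a given open ball is open, since its complement is the image of a compact set. Combine the centers of finitely many such balls by a partition of unity on the quotient. By convexity, the resulting function is within $\gamma_*+\varepsilon/4$ of $x$. Approximating it uniformly gives $a$ and $g$.

Next we find $a$ and $g\in\mathcal A_{\rm lin}^n$ with $|x-a-g(x)|<\gamma_{\rm lin}+\varepsilon/2$ on $\mathcal X$. The exponentials $e^{-\lambda u}$, $\lambda\ge\lambda_0$, span a dense subspace of $L^1(0,\infty)$, by Hahn–Banach and uniqueness of the Laplace transform. So there is a linear combination $g_1$ of the nonfictitious components such that $\varrho=x-a-g_1$ satisfies $|\varrho|<\gamma_{\rm lin}+\varepsilon/4$ on $\Omega$.

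Take a continuous $\zeta:\mathcal X\to[0,1]$ that vanishes on $\Omega$ and equals $1$ where $|\varrho|\ge\gamma_{\rm lin}+\varepsilon/4$. By Lemma 2, some $g_2\in\mathcal A_0^n$ is within $\varepsilon/8$ of $\zeta\varrho$. Then $g=g_1+g_2$ has the required property.

In either case, take $\lambda_0\ge2\alpha$ and use Lemma 3 to write $g=\tilde W\Psi$, with constant $\tilde F$ in the second case. Approximate $\Psi$ in $C^1$ by a polynomial map $\Phi$ vanishing at $0$. In Lemma 6, $b_2$ is fixed, and $b_0$ tends to $\|x-a-g\|_{C^0}$. By (3), $b_1$ tends to zero with $\|\Phi-\Psi\|_{C^1}$ and $\bar c$. ∎

For smooth observable plants, the convergence is fast, and the sensitivity to model error does not grow with the dictionary.

**Theorem 4.** Suppose that $f\in C^\infty$, that (D1) holds, and that $U_x=\{0\}$ for all $x$. For each $\alpha>0$ and integer $k\ge1$, there is $C$ such that the infimum of (11) is at most $C(d^{-k}+\bar c)$ for all large $d$ and all $\bar c\ge0$.

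*Proof.* Put $q=(2n+1)(m+n+1)$, $\ell=k+q+2$ and $r=\ell+q$. Take $\lambda_0\ge\alpha+1$ so large that $\tau_\lambda\in C^{r+k}$.

*Step 1: an embedding.* We use a dimension count as in [10]. For $\vartheta=(x,x')$ with distinct $x,x'\in\mathcal X$, let $b(\vartheta,\lambda)=|\tau_\lambda(x)-\tau_\lambda(x')|^2$. By Lemma 2, this is a nonzero real-analytic function of $\lambda$. Each of its zeros is a simple zero of some $\partial_\lambda^jb$. By the implicit function theorem, all these zeros lie on countably many $C^1$ graphs over open subsets of $\mathbb R^{2n}$.

The $(2n+1)$-tuples of zeros sharing one $\vartheta$ thus lie in countably many $C^1$ images of such open sets, and form a null set. The same argument applies to $|\mathrm D\tau_\lambda(x)v|^2$ with $\vartheta=(x,v)$, $v\ne0$. So there are $\lambda_1,\dots,\lambda_{2n+1}\in(\lambda_0,2\lambda_0)$ for which
$$T=(\tau_{\lambda_1},\dots,\tau_{\lambda_{2n+1}}):\mathbb R^n\to\mathbb R^q$$
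is an injective immersion on $\mathcal X$. It embeds a neighborhood of $\mathcal X$, so there is a compactly supported $\Theta\in C^{r+k}$ with $\Theta(T(x))=x$ on $\mathcal X$. By (2), $\mathcal LT=-\Lambda T+Bh$ on $\mathcal X$, where $\Lambda$ is diagonal with entries in $(\lambda_0,2\lambda_0)$.

*Step 2: a dissipative norm independent of the degree.* Choose a cube $Q\subset\mathbb R^q$ centered at $0$, containing $T(\mathcal X)$ in its interior, such that $By-\Lambda\xi$ points inward on $\partial Q$ for all $y\in\mathcal Y$. For polynomials $g(\xi)$, define $\mathcal L_yg=\mathrm Dg\,(By-\Lambda\xi)$ and
$$m_j(g)^2=\sum_{|\iota|=j}\Big(\int_Q\partial^\iota g\Big)^2\quad(1\le j<r),\qquad m_r(g)^2=\sum_{|\iota|=r}\int_Q(\partial^\iota g)^2 .$$
Let $\langle\cdot,\cdot\rangle_j$ be the bilinear form of $m_j^2$. For a multi-index $\iota$,
$$\partial^\iota\mathcal L_yg=\mathcal L_y\partial^\iota g-\Big(\sum_i\Lambda_{ii}\iota_i\Big)\partial^\iota g .$$
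Integration by parts, in which the boundary term is nonpositive, gives
$$\langle g,\mathcal L_yg\rangle_r\le(\tfrac12\operatorname{tr}\Lambda-r\lambda_0)\,m_r^2\le-\lambda_0m_r^2 .$$
For $j<r$, repeated use of Poincaré's inequality gives
$$\langle g,\mathcal L_yg\rangle_j\le-\lambda_0m_j^2+Cm_j\sum_{i>j}m_i .$$
Set $\|g\|^2=\sum_j\varepsilon^{-2j}m_j(g)^2$. The cross terms are at most $C\varepsilon\|g\|^2$, so a small fixed $\varepsilon$ yields
$$\langle g,\mathcal L_yg\rangle\le-\alpha\|g\|^2,\qquad y\in\mathcal Y. \tag{12}$$
This seminorm vanishes on constants. On functions with $g(0)=0$, it is equivalent to the $H^r(Q)$ norm, and by Sobolev embedding it dominates the $C^\ell(Q)$ norm.

*Step 3: truncation.* Let $\mathbf g$ be an orthonormal basis of the polynomials in $\xi$ of degree at most $d$ that vanish at $0$. It has at most $(d+1)^q$ elements. Since $\mathcal L_y$ does not raise the degree,
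$$\mathcal L_y\mathbf g=\tilde F(y)\mathbf g+\tilde Ly$$
with $\tilde F$ affine. Hence $\Psi=\mathbf g\circ T$ satisfies (3), and (12) gives $\operatorname{He}\tilde F\preceq-2\alpha I$.

The $L^2$ Markov inequality on a cube, $\|\partial_ig\|_{L^2}\le Cd^2\|g\|_{L^2}$ [24], gives $\|\tilde F\|\le Cd^2$. The length of $\partial_i\mathbf g(\xi)$ is the norm of the functional $g\mapsto\partial_ig(\xi)$ on this polynomial space. Therefore $\|\mathrm D\Psi\|\le C$ uniformly in $d$.

Each component of $\Psi$ is uniformly bounded in $C^\ell$ near $\mathcal X$. Apply (J) to each component after a fixed cutoff. Allowing a factor $(d+1)^{q/2}$ for the number of components, we obtain $\Phi=\Sigma\phi$ with
$$\|\Phi-\Psi\|_{C^j}\le Cd^{\,j-k-2},\qquad j=0,1 .$$
Applying (J) to $\Theta$ gives $\|\Theta-\tilde W\mathbf g\|_{C^r(Q)}\le Cd^{-k}$, and hence $\|\tilde W\|\le C$. Lemma 6 now applies with $a=0$, $b_0\le Cd^{-k}$, $b_1\le C(d^{-k}+\bar c)$ and $b_2\le C$. ∎

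## IV. Examples

The examples are analytical. Their vector fields are polynomial, so Corollary 1 gives exact exponential convergence from finitely many noise-free samples.

### A. Stable Systems

Suppose that $\mathcal X$ is forward invariant and that the hypotheses of [1, Thm. 3] hold at rate $\alpha$. Deleting the second block row and column of that LMI leaves an inequality involving neither the output nor the gain. It forces $|\mathcal S^tx|\le ce^{-\alpha t}|x|$ on $\mathcal X$. Then $\Omega=\{0\}$, and differentiation at $0$ gives $\|e^{t\mathrm Df(0)}\|\le ce^{-\alpha t}$. Under Assumption 1, Theorem 2 therefore covers every such plant at every smaller rate.

It can also certify faster rates. The first example of [1] is
$$\dot x_1=-2x_1,\qquad\dot x_2=-x_2+x_1^2,\qquad y=x_1+x_2$$
on $[-1,1]^2$, where the LMI of [1] is limited to $\alpha\le1$. Here $\Omega=\{0\}$ and the linearization is observable, so (6) is feasible for every $\alpha$ at large enough degree.

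### B. A Limit Cycle System

Consider the van der Pol oscillator of [1],
$$\dot x_1=x_2,\qquad\dot x_2=0.5(1-9x_1^2)x_2-x_1,$$
with $y=x_1$, on any admissible $\mathcal X$. The pair $(y,\dot y)$ is the state, so (D1) holds and $U_x=\{0\}$. Every exponential rate can be certified by (6), whereas [1] provides only an $L^2$-gain from a nonvanishing remainder. Theorem 4 also applies.

### C. A Chaotic System

Consider the Lorenz system
$$\dot x_1=10(x_2-x_1),\qquad\dot x_2=28x_1-x_2-x_1x_3,\qquad\dot x_3=x_1x_2-\tfrac83x_3,$$
with $y=x_1$, on a region $\mathcal X$ containing its three equilibria.

Equal outputs force equal $x_1$ and $x_2$, and the difference in $x_3$ then decays at rate $8/3$. The same holds for variations, and the $x_3$ direction belongs to $U_0$. The system is therefore $\alpha$-detectable exactly for $\alpha<8/3$. By Theorem 2, these are exactly the rates certifiable for all accurate enough models. Also, $\gamma_*=0$.

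In contrast, the equilibria have outputs $0,\pm\sqrt{72}$ and third coordinates $0,27,27$. If an estimate depends affinely on the output signal, its values at the last two equilibria average to its value at the first. At every time, it errs by at least $13.5$ at one of the three. Thus $\gamma_{\rm lin}\ge13.5$, and no dictionary or amount of data removes this error from a constant-gain linear observer driven by $y$. By Theorem 3, scheduling on the output makes the asymptotic error arbitrarily small.

## V. Conclusions

For $C^2$ autonomous plants with polynomial outputs on compact convex regions, centering the sector bound at the estimate turns gEDMD-based observer synthesis into a necessary and sufficient LMI test. Stability of the plant is not required, and the only remaining errors come from the learned vector field and the measurements. For linear error dynamics and noise-free outputs, the limiting accuracy is $\gamma_*$ with output scheduling and $\gamma_{\rm lin}$ without it.

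Theorem 2 gives no explicit bound on the required degrees or on $\varepsilon_0$. The finite LMIs can be large, and we have not tested them numerically. Explicit degree bounds and systems with inputs are left for future work.

## References

[1] X. Ye and W. Tang, "EDMD-based robust observer synthesis for nonlinear systems," arXiv:2509.09812.

[2] S. Klus et al., "Data-driven approximation of the Koopman generator: Model reduction, system identification, and control," *Physica D*, 2020.

[3] A. Surana and A. Banaszuk, "Linear observer synthesis for nonlinear systems using Koopman operator framework," *IFAC-PapersOnLine*, 2016.

[4] J. Mohet, A. Mauroy, and J. J. Winkin, "A dual Koopman approach to observer design for nonlinear systems," arXiv:2503.08345.

[5] S. Pouladi, "Stability-certified Koopman observer design for nonlinear systems via generalized Persidskii dynamics," arXiv:2605.07318.

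[6] W. Tang, "Koopman observability of nonlinear systems and data-driven Koopman–Luenberger observer," arXiv:2609.36334.

[7] N. Kazantzis and C. Kravaris, "Nonlinear observer design using Lyapunov's auxiliary theorem," *Syst. Control Lett.*, 1998.

[8] V. Andrieu and L. Praly, "On the existence of a Kazantzis–Kravaris/Luenberger observer," *SIAM J. Control Optim.*, 2006.

[9] V. Andrieu, "Convergence speed of nonlinear Luenberger observers," *SIAM J. Control Optim.*, 2014.

[10] L. Brivadis, V. Andrieu, P. Bernard, and U. Serres, "Further remarks on KKL observers," *Syst. Control Lett.*, 2023.

[11] I. R. Manchester, "Contracting nonlinear observers: Convex optimization and learning from data," arXiv:1711.08135.

[12] B. Yi, R. Wang, and I. R. Manchester, "Reduced-order nonlinear observers via contraction analysis and convex optimization," arXiv:2012.06158.

[13] M. Arcak and P. Kokotović, "Nonlinear observers: A circle criterion design and robustness analysis," *Automatica*, 2001.

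[14] R. G. Sanfelice and L. Praly, "Convergence of nonlinear observers on $\mathbb R^n$ with a Riemannian metric (Part I)," *IEEE Trans. Autom. Control*, 2012.

[15] V. Andrieu, B. Jayawardhana, and L. Praly, "Transverse exponential stability and applications," *IEEE Trans. Autom. Control*, 2016.

[16] S. Boyd and L. O. Chua, "Fading memory and the problem of approximating nonlinear operators with Volterra series," *IEEE Trans. Circuits Syst.*, 1985.

[17] L. Grigoryeva and J.-P. Ortega, "Universal discrete-time reservoir computers with stochastic inputs and linear readouts using non-homogeneous state-affine systems," *J. Mach. Learn. Res.*, 2018.

[18] T. Bagby, L. Bos, and N. Levenberg, "Multivariate simultaneous approximation," *Constr. Approx.*, 2002.

[19] A. Cohen, M. A. Davenport, and D. Leviatan, "On the stability and accuracy of least squares approximations," *Found. Comput. Math.*, 2013.

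[20] D. R. Wilhelmsen, "A Markov inequality in several dimensions," *J. Approx. Theory*, 1974.

[21] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[22] J. Garloff, "Convergent bounds for the range of multivariate polynomials," in *Interval Mathematics 1985*, Springer, 1986.

[23] S. Machado, "On Bishop's generalization of the Weierstrass–Stone theorem," *Indag. Math.*, 1977.

[24] E. Hille, G. Szegő, and J. D. Tamarkin, "On some generalizations of a theorem of A. Markoff," *Duke Math. J.*, 1937.
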